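# A Golden-Ratio Threshold for Beneficial Questions in Entity Resolution with Crowd Errors

Claude

*Autonomous unpublished manuscript*

***Abstract*—Verroios and Garcia-Molina call a question *beneficial* if its answer increases, in expectation, the probability of the Maximum Likelihood clustering. They approximate the most beneficial question with a heuristic. We study what an exact algorithm could achieve in their model, where humans answer independently with a known accuracy p between 1/2 and 1. Our goal is exact recovery of the clustering. The answer changes sharply at p = (√5 − 1)/2 ≈ 0.618. Below this accuracy, always asking a most beneficial question costs only a constant factor, if ties are broken suitably when no question is beneficial. Above it, there are instances where B questions suffice, but every strategy that asks a beneficial question whenever one exists needs exponentially many in B. Exponential is also the worst possible. We find the corresponding threshold for questions that become beneficial after k repetitions. Finally, always asking the most balanced of the pairs of n records takes Θ(n³ log n) questions in the worst case, a factor of n more than brute force.**

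## I. INTRODUCTION

In crowdsourced entity resolution (ER), we partition records into entities by asking error-prone humans whether two records match. Each answer has a cost, so the central problem is which pair to ask about next.

Verroios and Garcia-Molina [1] score a question by the expected probability of the Maximum Likelihood (ML) clustering after the answer arrives. A question that increases this probability is *beneficial*. Since ML clustering is NP-hard, they give sufficient conditions for a question to be beneficial, and base the heuristics DENSE and bDENSE on them.

The natural way to improve that work is to recognize more beneficial questions and rank them more accurately. In this paper, we grant all such improvements at once: computation is free, and every score is known exactly. We then ask how many questions are needed, compared to the best adaptive strategy.

One might expect the score to be most trustworthy when the crowd is accurate. In the worst case, the opposite holds. An inaccurate crowd quickly uses up the beneficial questions, so asking them wastes little. An accurate crowd can refute one wrong ML clustering after another, each through beneficial questions, while learning almost nothing about the true one.

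Our contributions are the following:

- For accuracy below (√5 − 1)/2, we show that any strategy can be turned into one that always asks a highest-scoring question, at a constant-factor cost and a small loss in success probability (Theorem 1).
- For every higher accuracy below 1, we construct instances on $n$ records where $O(\log n)$ questions suffice, but preferring beneficial questions forces $\Omega(n/\log n)$ (Theorem 2). This holds however the beneficial questions are ranked. The accuracies estimated in [1], 0.7 and 0.9, both lie in this range.
- We find the exact threshold for questions that are beneficial when repeated $k$ times, and extend the lower bound to depth-$k$ lookahead (Theorems 2 and 3, Corollary 2).
- We show that the exact counterpart of DENSE's rule needs $\Theta(n^3\log n)$ questions in the worst case, at every fixed accuracy (Theorem 4).

### A. Running Example

Consider two records of different entities. A machine has wrongly answered YES, with confidence just below the human accuracy $p$. Measure log-likelihood in units of one human answer. The wrong clustering then leads the true one by almost 1.

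Suppose we ask about this pair for as long as the question is beneficial. A YES raises the lead to about 2, and we stop. A NO produces a near tie, so we ask again. From the tie, a YES returns us to the start, and a NO settles the pair correctly, leaving the ML clustering with lead 0 over the truth.

With $q=1-p$, the expected final lead is about $2q/(1-pq)$. This exceeds the initial lead of 1 exactly when $p^2+p<1$. It is about 1.05 for $p=0.6$, and about 0.48 for $p=0.8$.

We will show that this example is extremal. When $p^2+p<1$, best beneficial questions push the lead upward on every instance. The lead cannot grow for long, so these questions must run out. When $p^2+p>1$, many copies of the example can be combined into a trap.

## II. PRELIMINARIES

### A. Model

We use the model of [1]. There are $n$ records, and all clusterings are equally likely a priori. The initial evidence $E$ consists of YES/NO answers with confidences in $[1/2,1)$. The true clustering $C^*$ is drawn from the posterior $\pi_0$ given $E$. Each new answer is correct with probability $p\in(1/2,1)$, independently of everything else. We write $q=1-p$ and $\kappa=p/q$.

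A *strategy* selects questions adaptively and outputs a clustering. It *succeeds* if the output is $C^*$. No output rule succeeds more often than the ML clustering of all the answers, so we always use that rule. Hidden constants depend only on $p$ and on the integer $k$ introduced below.

### B. Maximum Likelihood Clustering

An answer with confidence $c$ adds $\log_\kappa\frac{c}{1-c}$ to the *weight* $w(e)$ of its pair $e$ if it is a YES, and subtracts this amount if it is a NO. Thus a human answer counts $\pm1$, and one machine answer can produce any real weight.

The *score* $f(C)$ of a clustering is the total weight of the pairs it keeps together. The posterior of $C$ is proportional to $\kappa^{f(C)}$, so an ML clustering is one of highest score.

For the analysis, we condition on $C^*$ and use *relative scores* $r(C)=f(C)-f(C^*)$. We say $C$ is *wrong* on $e$ if it disagrees with $C^*$ on $e$, and *right* otherwise. A question on $e$ adds the same amount $\xi$ to $r(C)$ for every $C$ that is wrong on $e$, and changes no other relative score. Here $\xi=-1$ if the answer is correct, and $\xi=+1$ if it is an error. Define

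$$\Phi=\max_C r(C)\ge 0,\qquad Z=\sum_C\kappa^{r(C)}\ge\kappa^{\Phi}.$$

We call $\Phi$ the *lead*. Initially $Z=Z_0=1/\pi_0(C^*)$. Since $\mathbb E\,\kappa^{\xi}=1$, the process $Z$ is a martingale under every strategy.

### C. Next Single Question

Let $\mathcal{ML}(E)$ be the likelihood of the ML clustering for evidence $E$. Following [1], a *best* question maximizes

$$\alpha(e)=\mathcal{ML}(E\wedge \text{YES on }e)+\mathcal{ML}(E\wedge \text{NO on }e).$$

A question is *beneficial* if $\alpha(e)>\mathcal{ML}(E)$.

**DEFINITION 1. Margin:** The margin $\mu(e)$ is the absolute difference between the best score with $e$ together and the best score with $e$ apart. The *gap* $\gamma$ is the difference between the scores of the two best clusterings.

**LEMMA 1.** *We have $\alpha(e)=\mathcal{ML}(E)\cdot\max\{1,\;p(1+\kappa^{-\mu(e)})\}$ and $\min_e\mu(e)=\gamma$.*

Hence $e$ is beneficial exactly when $\mu(e)<1$. If $\gamma<1$, the best questions are those of margin $\gamma$. If $\gamma\ge1$, all questions tie.

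**DEFINITION 2. Strategies:** A strategy is *greedy* if it always asks a best question. For an integer $k\ge1$, a pair is *$k$-beneficial* if $\mu(e)<k$, that is, if $k$ answers on it could overturn the ML clustering. A strategy is *$k$-benefit-first* if it asks a $k$-beneficial pair whenever one exists.

Every greedy strategy is 1-benefit-first. Both classes are unrestricted when no suitable pair exists.

## III. THEORETICAL RESULTS

We first give an overview. Lemma 2 turns the running example into a potential function, which gives the upper bounds of Theorem 1. Theorem 2 is the matching lower bound, and Theorem 3 shows that its threshold is exact for every $k$. Theorem 4 concerns the rule that DENSE approximates. All proofs are in the Appendix.

**DEFINITION 3. Threshold:** Let $p_k$ be the unique $p\in(1/2,1)$ with $\sum_{d=1}^{2k}\kappa^{-d}=k$.

The sum decreases in $p$. We have $p_1=(\sqrt5-1)/2$ and $p_2\approx0.574$, and $p_k$ decreases to $1/2$.

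The lead alone is not a suitable potential, because a correct answer can lower it by almost 1. However, such an answer leaves a near tie behind. We therefore add a credit for a small gap:

$$\Psi=\Phi+a\,(1-\gamma)^+,\qquad a=\frac{p}{1+p},$$

where $x^+=\max\{x,0\}$.

**LEMMA 2.** *Every question changes $\Psi$ by at most 1. Suppose $\gamma<1$ and a best question is asked. Then, given $C^*$ and the past, $\Psi$ increases by at least $1/3$ with probability at least $q$, and its expected change is at least*

$$\eta=\frac{1-p-p^2}{1+p}.$$

Note that $\eta>0$ exactly when $p<p_1$.

**THEOREM 1.** *Suppose that, for evidence $E$, some strategy succeeds with probability $s$ using $B$ questions. Let $0<\varepsilon<1/2$ and $L=B+\log_2(1/\varepsilon)$. Then some greedy strategy succeeds with probability at least $s-3\varepsilon$ using*

- *(a) $O(L)$ questions, if $p<p_1$;*
- *(b) $O(L^2/\varepsilon)$ questions, if $p=p_1$;*
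- *(c) $2^{O(L)}$ questions, if $p>p_1$.*

*Ties among beneficial best questions may be broken arbitrarily.*

The greedy strategy in the proof consults the given strategy whenever no question is beneficial. The theorem thus measures the price of obeying $\alpha$, and does not give an efficient algorithm. It uses nothing specific to clusterings, and applies to identifying one of finitely many hypotheses by binary tests of accuracy $p$.

**THEOREM 2.** *Let $k\ge1$ and $p>p_k$. For every $m\ge3$ there is evidence on $n=\Theta(m\log m)$ records such that:*

- *(a) some strategy succeeds with probability at least $1-2/m$ using $O(\log m)$ questions;*
- *(b) every $k$-benefit-first strategy that uses fewer than $m$ questions succeeds with probability at most $2/m$.*

Taking $k=1$ and combining the two theorems gives our main result.

**COROLLARY 1.** *Fix a loss of at most 0.1 in success probability. The worst-case number of questions that the best greedy strategy needs to match a $B$-question strategy is $O(B)$ for $p<p_1$, $O(B^2)$ for $p=p_1$, and $2^{\Theta(B)}$ for $p>p_1$.*

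The threshold in Theorem 2 cannot be lowered for any $k$.

**THEOREM 3.** *Let $p<p_k$. In the setting of Theorem 1, some $k$-benefit-first strategy succeeds with probability at least $s-2\varepsilon$ using $O(L/\varepsilon)$ questions.*

A standard remedy for myopia is to plan ahead. *Depth-$k$ lookahead* considers all adaptive plans of at most $k$ questions, and maximizes the expected probability of the final ML clustering. It takes an optimal plan of least depth, asks its first question, and plans again. If the plan is empty, it may ask anything.

**COROLLARY 2.** *Depth-$k$ lookahead is $k$-benefit-first. Hence, for fixed $k$ and $p>p_k$, it is subject to Theorem 2.*

Finally, we consider what happens when no question is beneficial. In [1], the $\rho$-ratio stands in for $\kappa^{-\mu(e)}$ in the formula of Lemma 1. DENSE keeps maximizing $\rho$ even when it is too small to certify a benefit. Its exact counterpart is the following greedy strategy.

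**DEFINITION 4. MARGIN:** Always ask a pair of smallest margin, breaking ties in any way.

**THEOREM 4.** *Fix $p\in(1/2,1)$.*

- *(a) For all evidence and $0<\varepsilon<1/2$, MARGIN succeeds with probability at least $1-3\varepsilon$ within $O(n^3\log n+n^2\log(1/\varepsilon))$ questions.*
- *(b) For every large $n\equiv2\pmod 3$, there is evidence on which MARGIN, with any tie-breaking, has success probability $O(1/n)$ after $\Omega(n^3\log n)$ questions.*

For comparison, brute force asks every pair $O(\log n)$ times and takes majorities. It succeeds with probability $1-1/n$ using $O(n^2\log n)$ questions.

## IV. THE LOWER BOUND INSTANCE

We now describe the instance of Theorem 2. Almost all of its posterior mass lies on equally likely *regular* clusterings, which binary search can tell apart. Slightly above them lie *decoys*, grouped into $m$ *boxes*. Each box holds $K$ copies of the running example. Beneficial questions refute the boxes one at a time, and a box is almost always refuted before its copies run out.

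**Parameters.** Since $p>p_k$, we can fix $\sigma\in(1/\kappa,1)$ and $g\in(k-1,k)$ with $\sum_{d=1}^{2k}\sigma^d\le g$. Set

$$\delta=p\,\sigma^{2k}(\sigma-1/\kappa),\qquad K=1+\left\lceil\frac{4(k+2\ln m)}{\delta^2}\right\rceil,\qquad A=\frac{K(K+1)}2 .$$

Let $c$ be the least integer with $m^{c-1}\ge m2^K\kappa^k+1$. Then $K=\Theta(\log m)$ and $c=O(1)$.

**Records.** Two records $u$ and $v$ are joined by $c$ *chains*. Each chain is a path of $m$ *links* through $m-1$ records of its own. For $j=1,\dots,m$, box $j$ has a *lid* $\ell_j$ and records $x_{j,i},y_{j,i}$ for $i=1,\dots,K$. In total, $n=2+c(m-1)+m(2K+1)$.

**Weights.** Each pair has weight $W\cdot(\text{heavy part})+(\text{light part})$, as follows.

| Pair | Heavy | Light |
|---|---|---|
| Chain link | $1$ | $0$ |
| Other pairs among $u$, $v$ and the chain records, except $\{u,v\}$ | $0$ | $0$ |
| $\{\ell_j,x_{j,i}\}$ | $K$ | $0$ |
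| $\{x_{j,i},x_{j,i'}\}$ | $-1$ | $0$ |
| $\{v,\ell_j\}$ | $A$ | $k-gK$ |
| $\{x_{j,i},y_{j,i}\}$ | $0$ | $g$ |
| Every other pair (*forbidden*) | $-F$ | $0$ |

Here $F$ is an integer exceeding the sum of all positive heavy parts. We take $W=\Lambda+m+n\log_\kappa n$, where $\Lambda$ is the sum of the absolute light parts. A clustering is *valid* if it maximizes the heavy score.

Box $j$ is *closed* if $\{\ell_j,x_{j,1},\dots,x_{j,K}\}$ is a cluster and each $y_{j,i}$ is alone. It is *open* if $\{v,\ell_j\}$ is a cluster and each $x_{j,i}$ is either alone or with $y_{j,i}$ only.

**LEMMA 3.** *The valid clusterings are the following.*

- *The $m^c$ regular clusterings. All boxes are closed, and each chain is cut at one link, with its two parts joining $u$ and $v$. The light score is 0.*
- *The $m2^K$ decoys $(j,I)$, for $I\subseteq\{1,\dots,K\}$. Only box $j$ is open, $x_{j,i}$ is with $y_{j,i}$ exactly for $i\in I$, and all chain records are with $u$. The light score is $k-gK+g|I|$.*

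The fractional weight $g$ is essential. If all the evidence comes from humans, every beneficial question has margin 0. Such a question never lowers $\Phi$, and raises it by 1 with probability $q$. The proof of Theorem 1(a), with $\Phi$ in place of $\Psi$, then applies for every $p$. So the threshold arises from combining machine and human evidence.

## V. RELATED WORK

Reference [1] introduces $\alpha$ and beneficial questions. Its guarantees concern a single question, and it evaluates sequences of questions experimentally. Reference [2] gives an example where the $\rho$-ratio fails to distinguish two questions, and proposes another heuristic. References [3] and [4] analyze question-ordering heuristics for an error-free crowd. Reference [5] studies noisy pairwise clustering in the limit of vanishing failure probability. None of these bounds the cost of maximizing $\alpha$.

Maximizing $\alpha$ is a case of myopic value of information, also called the knowledge gradient [6]. It is well known that this criterion can stall because no single observation changes the decision [7], [8], [9]. Our lower bound in Theorem 2 does not rely on stalling: with high probability, a $k$-beneficial question is available at every step.

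The closest earlier result is due to Golovin, Krause and Ray [10]; see also [11]. They show that myopic selection can cost $\Omega(N/\log N)$ times the optimum on $N$ hypotheses. Thus an exponential gap for myopic selection is not new in itself. Their example uses specially designed deterministic tests, which are informative about a class of hypotheses only in combination. Reference [12] separates lookahead depths for a different objective, active search.

As opposed to these works, we use only pairwise evidence, same-entity questions and independent errors. We also cover every ranking of the beneficial questions. Most importantly, we show that the gap depends on the accuracy, and we locate the transition exactly. We know of no earlier threshold of this kind, nor of an analogue of Theorem 1(a).

Our tools are classical: likelihood-ratio martingales, gambler's ruin, and the noisy binary search of [13].

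## VI. CONCLUSION

We determined the worst-case price of asking the most beneficial question. With suitable tie-breaking, it is a constant factor below accuracy (√5 − 1)/2. Above that accuracy it is exponential, and no better method for finding or ranking beneficial questions can avoid it. A strategy with a better guarantee must sometimes pass over all of them.

Our lower bounds use constructed instances with some very confident initial answers, and they concern exact recovery. They do not predict the F1 score on typical data. They also limit the rule that bDENSE approximates rather than bDENSE itself, which may overlook beneficial questions. We leave open whether the quadratic bound at $p=p_1$ is tight.

## APPENDIX

We repeatedly use Ville's inequality: a nonnegative supermartingale that starts at $X_0$ ever reaches $M$ with probability at most $X_0/M$.

### A. Proof of Lemma 1

An answer that agrees with an ML clustering leaves maximum likelihood $p\,\mathcal{ML}(E)$. The opposite answer leaves $\max\{q,\,p\kappa^{-\mu(e)}\}\,\mathcal{ML}(E)$. Adding the two gives the formula.

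Every margin is the score difference between a best clustering and another clustering, so it is at least $\gamma$. Equality holds on any pair where the two best clusterings disagree. ∎

### B. Proof of Lemma 2

Let $\Phi'=\Phi-\gamma$ be the second largest relative score. Then

$$\Psi=(1-a)\Phi+a\max\{\Phi,\Phi'+1\}.$$

A question moves every relative score by at most 1. So it moves $\Phi$, $\Phi'$ and $\Psi$ by at most 1.

Now let $\gamma<1$, and let the asked pair $e$ have margin $\gamma$. Let $C_1$ be an ML clustering, and let $C_2$ be a best clustering that disagrees with $C_1$ on $e$. Thus $r(C_2)=\Phi-\gamma$.

If the answer agrees with $C_1$, then $C_1$ remains best. Otherwise $C_2$ becomes best, and exceeds $C_1$ by $1-\gamma$. In that case the new gap is at most $1-\gamma$, so the new credit is at least $a\gamma$. This gives the following lower bounds on the new $\Psi$ minus the old $\Phi$.

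| | Error (probability $q$) | Correct (probability $p$) |
|---|---|---|
| $C_1$ wrong on $e$ | $1$ | $-\gamma+a\gamma$ |
| $C_1$ right on $e$ | $1-\gamma+a\gamma$ | $0$ |

To obtain the change in $\Psi$, subtract the old credit $a(1-\gamma)$. Note that $p(1-a)=a$ and $\eta=q-a$. In the first row, the expected change is at least

$$q-p(1-a)\gamma-a(1-\gamma)=q-a=\eta .$$

In the second row, it is at least $\eta(1-\gamma)+qa\gamma$. This is at least $\eta$, because $qa-\eta=(2p-1)/(1+p)>0$.

Finally, $1/3<a<1/2$. So an error increases $\Psi$ by at least $1-a>1/3$ in the first row, and by at least $(1-a)(1-\gamma)+a\gamma\ge a>1/3$ in the second. ∎

### C. Proof of Theorem 1

Let $\Sigma$ be the given strategy. We may assume that it is deterministic and asks exactly $B$ questions. Our strategy takes two kinds of steps.

- If a beneficial question exists, it asks a best one. This is an *active* step.
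- Otherwise, it asks the next question of $\Sigma$ and passes the answer to $\Sigma$. This is an *idle* step.

All questions tie at an idle step, so the strategy is greedy. It stops when $\Sigma$ finishes or when a budget $T$ is spent.

Draw the errors for $\Sigma$'s questions in advance. Then $\Sigma$, if allowed to finish, is correct with probability $s$. The ML output is at least as good as $\Sigma$'s output, so it suffices to bound the loss from $\Sigma$ not finishing.

Since $\Sigma$ has at most $2^B$ possible outputs, the probability that it is correct while $\pi_0(C^*)<\varepsilon2^{-B}$ is at most $\varepsilon$. From now on, condition on a $C^*$ with $Z_0\le2^B/\varepsilon$. Put

$$M=2^B/\varepsilon^2,\qquad H=1+\log_\kappa M=O(L).$$

Consider the run without a budget. Let $\tau$ be the first time at which $\Sigma$ has finished or $Z>M$. By Ville's inequality, $Z$ ever exceeds $M$ with probability at most $\varepsilon$. Before time $\tau$, we have $0\le\Psi\le H$. It remains to choose $T$ so that $P(\tau>T)\le\varepsilon$.

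*(a)* Here $\eta>0$. If $\tau>T$, at most $B$ of the first $T$ steps are idle. By Lemma 2, the conditional expected changes of $\Psi$ in these $T$ steps sum to at least $\eta(T-B)-B$. The actual changes sum to at most $H$. The difference, stopped at $\tau$, is a martingale with increments bounded by 2. For $T\ge2(2B+H)/\eta$, Azuma's inequality gives

$$P(\tau>T)\le\exp(-\eta^2T/32).$$

So $T=O(L)$ suffices.

*(b)* Here $\eta=0$. At an active step before $\tau$, Lemma 2 shows that the expected change of $\Psi^2$ is

$$2\Psi\,\mathbb E[\Delta\Psi]+\mathbb E[(\Delta\Psi)^2]\ge q/9 .$$

At an idle step it is at least $-2H$. Also, $\Psi\le H+1$ up to and including time $\tau$. Hence the expected number of active steps up to $\tau$ is at most $9((H+1)^2+2HB)/q$. By Markov's inequality, $T=O(L^2/\varepsilon)$ suffices.

*(c)* At an active step, some clustering that is wrong on the asked pair has relative score above $\Phi-1\ge-1$. So an error increases $Z$ by at least $1-1/\kappa$. Since $Z$ is a martingale, the expected change of $Z^2$ is at least $q(1-1/\kappa)^2$ at an active step, and at least 0 at an idle step.

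Up to and including time $\tau$, we have $Z\le\kappa M$. So the expected number of active steps is $O(M^2)$, and $T=B+O(M^2/\varepsilon)=2^{O(L)}$ suffices. ∎

### D. Proof of Lemma 3

A clustering that keeps a forbidden pair together has negative heavy score, so it is not valid. Consider any other clustering.

Since $u$ and $v$ are apart, each chain contributes at most $m-1$, with equality exactly when one link is cut.

Next consider box $j$, including the pair $\{v,\ell_j\}$.

- If $\ell_j$ is with $v$, then no $x_{j,i}$ is with $\ell_j$. The box contributes at most $A$, with equality exactly when it is open.
- Otherwise, suppose $t$ of the records $x_{j,i}$ are with $\ell_j$. The box contributes at most $Kt-\binom t2$, which is strictly increasing in $t\le K$. So it contributes at most $A$, with equality exactly when it is closed.

All these bounds are attained by the regular clusterings, so a valid clustering attains all of them. Two lids cannot be together, so at most one box is open. A lid cannot be with a chain record, so an open box forces all chain records to be with $u$. The light scores follow from the table. ∎

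### E. Proof of Theorem 2

**The truth is regular.** Give each regular clustering mass 1. Each decoy then has mass at most $\kappa^k$. An invalid clustering scores at least $W-\Lambda=m+n\log_\kappa n$ below a regular one. There are at most $n^n$ clusterings, so the invalid ones have total mass at most 1. By the choice of $c$, the truth is regular with probability at least $1-1/m$.

Condition on a regular $C^*$. Invalid clusterings then have negative relative scores throughout the first $m$ questions.

**Part (a).** A question between $u$ and a chain record tests on which side of that record the cut lies. By [13], one of $m$ ordered positions can be found with failure probability $\beta$ using $O(\log(m/\beta))$ comparisons, if these are independently correct with a fixed probability above $1/2$. Apply this to each chain with $\beta=1/(cm)$.

**Part (b).** The *item pairs* of box $j$ are the pairs $\{x_{j,i},y_{j,i}\}$. Its *lid pairs* are the pairs $\{v,\ell_j\}$, $\{\ell_j,x_{j,i}\}$ and $\{x_{j,i},x_{j,i'}\}$. Together these are the *pairs of box $j$*. Lemma 3 gives three facts.

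- The valid clusterings that are wrong on a lid pair of box $j$ are exactly the decoys of box $j$.
- Those that are wrong on $\{x_{j,i},y_{j,i}\}$ are exactly the decoys $(j,I)$ with $i\in I$.
- All decoys agree on every pair that belongs to no box.

Suppose only pairs of boxes have been asked. Then every regular clustering has relative score 0, and decoy $(j,I)$ has relative score

$$b_j+\sum_{i\in I}w_{j,i}.$$

Here $w_{j,i}$ is the weight of the item pair, and starts at $g$. The offset $b_j$ starts at $k-gK$. A question on an item pair adds $\xi$ to its weight, and a question on a lid pair of box $j$ adds $\xi$ to $b_j$. The best decoy of box $j$ has relative score $\phi_j=b_j+\sum_iw_{j,i}^+$, which starts at $k$.

**Claim.** *Suppose fewer than $m$ questions have been asked, all on pairs of boxes, and each box has received fewer than $K$. Then every ML clustering is a decoy, and a $k$-beneficial pair exists. Every $k$-beneficial pair belongs to a box $j$ with $\phi_j>0$, and if it is an item pair, its weight exceeds $-k$.*

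Some box is untouched, so $\Phi\ge k$. Hence every clustering with relative score above $\Phi-k$ is a decoy. The box of an ML decoy has an unasked item pair, of weight $g$. Splitting this pair loses $g<k$, so the pair is $k$-beneficial.

Now let $e$ be any $k$-beneficial pair. Two clusterings with relative scores above $\Phi-k\ge0$ disagree on $e$, and both are decoys. So $e$ belongs to some box $j$, and the one that is wrong on $e$ is a decoy of box $j$. Thus $\phi_j>0$. If $e$ is an item pair, splitting it in that decoy gives another decoy, of relative score at most $\Phi$. Therefore $w(e)>-k$. This proves the claim.

By induction, a $k$-benefit-first strategy asks only pairs as in the claim, until it has asked $m-1$ questions or some box has received $K$. We stop the process at that time, and show that the second event is unlikely.

An item pair is asked only at weights above $-k$, and $g-2k<-k<g-2k+1$. So item weights stay in $\{g-2k,\,g-2k+1,\dots\}$, and no item is asked at the lowest value. On this set, define $V(w)=w$ for $w\ge g$, and

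$$V(g-d)=g-\sigma-\sigma^2-\dots-\sigma^d\qquad(1\le d\le2k).$$

The increments of $V$ lie in $(0,1]$, and $V(g-2k)\ge0$. Hence $V(w)\ge w^+$. It follows that

$$U_j=b_j+\sum_iV(w_{j,i})\ \ge\ \phi_j,$$

and $U_j$ starts at $k$.

A question on box $j$ changes $U_j$ by at most 1. For an item pair of weight $g-d$ with $0\le d<2k$, the expected change is

$$q\sigma^d-p\sigma^{d+1}=-p\sigma^d(\sigma-1/\kappa)\le-\delta .$$

For a lid pair, or an item pair of weight at least $g+1$, it is $q-p=-p(1-1/\kappa)\le-\delta$.

Since $e^y\le1+y+y^2$ for $|y|\le1$, each question on box $j$ satisfies $\mathbb E\,e^{\delta\Delta U_j/2}\le1-\delta^2/4$. Let $n_j$ be the number of questions on box $j$ so far. Then

$$X_j=\exp\left(\delta U_j/2+\delta^2n_j/4\right)$$

is a supermartingale that starts at $e^{\delta k/2}\le e^k$.

Just before box $j$ receives a $K$-th question, the claim gives $U_j\ge\phi_j>0$. At that moment $X_j\ge e^{\delta^2(K-1)/4}\ge e^km^2$. By Ville's inequality, this happens with probability at most $m^{-2}$.

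So, with probability at least $1-1/m$, no box receives $K$ of the first $m-1$ questions. The ML clustering is then a decoy at every time up to $m-1$, and is wrong. Adding the probability that $C^*$ is not regular, the success probability is at most $2/m$. ∎

Corollary 1 follows from Theorem 1 with $\varepsilon=1/30$, and Theorem 2 with $k=1$ and $m=2^{\Theta(B)}$.

### F. Proof of Theorem 3

Whenever a $k$-beneficial pair exists, pick one and repeat it until it is no longer $k$-beneficial. Call this a *round*. When no such pair exists, take an idle step as in Appendix C. This strategy is $k$-benefit-first. We first show that a round increases $\Phi$ by at least a positive constant in expectation.

For the chosen pair, let $z\in(-k,k)$ be the best score among the clusterings wrong on it, minus the best score among those right on it. During the round, $\Phi-z^+$ is constant, and $z$ performs a random walk with steps $\xi$ until it leaves $(-k,k)$. The expected length of the round is $O(1)$.

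Let $\bar z\in[k-1,k)$ be the largest point of $z+\mathbb Z$ below $k$, and let $D$ be the number of points of $z+\mathbb Z$ in $(-k,k)$. Put

$$S=\sum_{i=0}^{D}\kappa^{-i}\le2k+1,\qquad \theta=\sum_{i=1}^{2k}\kappa^{-i}-k .$$

Since $p<p_k$, we have $\theta>0$. Either $D=2k$, or else $D=2k-1$ and $\bar z=k-1$. In both cases, $\bar z+1\le S-\theta$.

Write the starting point as $z=\bar z-d$, where $0\le d<D$. By the gambler's ruin formula, the walk exits at $\bar z+1$ with probability

$$h=1-\frac1S\sum_{i=0}^{d}\kappa^{-i}.$$

Otherwise it exits at a negative value. So the expected final value of $z^+$ is $(\bar z+1)h$, and

$$(\bar z+1)h\ \ge\ \bar z+1-(d+1)\frac{\bar z+1}{S}\ \ge\ z+\frac{\theta}{2k+1},\qquad (\bar z+1)h\ \ge\ \frac{\kappa^{-2k}}{2k+1}.$$

Hence a round increases $\Phi$ in expectation by at least $\eta'=\min\{\theta,\kappa^{-2k}\}/(2k+1)$.

As in Appendix C, at a loss of $\varepsilon$ we condition on a $C^*$ with $Z_0\le2^B/\varepsilon$. At any finite stopping time, Jensen's inequality gives $\mathbb E\,\Phi\le\log_\kappa\mathbb E Z\le\log_\kappa Z_0$. There are at most $B$ idle steps, and each lowers $\Phi$ by at most 1.

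Stop after a fixed number of rounds and idle steps, and let that number grow. We find that the expected number of rounds before $\Sigma$ finishes is at most $(B+\log_\kappa Z_0)/\eta'=O(L)$. So the expected number of questions is $O(L)$, and Markov's inequality completes the proof. ∎

### G. Proof of Corollary 2

Let $\pi$ be the current posterior and $C_1$ an ML clustering. The value of a plan is

$$\sum_{\omega}\max_C\pi(C)P(\omega\mid C),$$

where $\omega$ ranges over its answer sequences. If some pair has margin below $k$, asking it $k$ times has value strictly above $\pi(C_1)$. So the selected plan is not empty.

Suppose its first question $e$ has margin at least $k$. Any $C$ that disagrees with $C_1$ on $e$ has $\pi(C)\le\kappa^{-k}\pi(C_1)$ and $P(\omega\mid C)\le\kappa^kP(\omega\mid C_1)$. So each maximum can be restricted to the clusterings that agree with $C_1$ on $e$.

The first answer has the same distribution under all of these clusterings. The value of the plan is therefore at most a weighted average of the values of its two subplans, each applied to $\pi$. One subplan is then optimal and has smaller depth, a contradiction. ∎

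### H. Proof of Theorem 4

**Part (a).** There are at most $N=n^n$ clusterings. So, except with probability $\varepsilon$, the truth satisfies $Z_0\le N/\varepsilon$. Condition on such a $C^*$.

Let $Y_e$ be the sum of $\kappa^{r(C)}$ over the clusterings wrong on $e$, and let $n_e$ count the questions on $e$. The process $Y_e$ is a martingale, so $\sqrt{Y_e}$ is a supermartingale. Moreover, a question on $e$ multiplies $\sqrt{Y_e}$ by a factor of mean $\beta=2\sqrt{pq}<1$. Hence $\beta^{-n_e}\sqrt{Y_e}$ is a supermartingale.

By Ville's inequality and a union bound, with probability at least $1-\varepsilon$, all pairs at all times satisfy

$$\sqrt{Y_e}\le\beta^{\,n_e}\,\frac{n^2}{\varepsilon}\sqrt{N/\varepsilon}.$$

So there is an $R=O(n\log n+\log(1/\varepsilon))$ such that $n_e\ge R$ implies $Y_e\le\varepsilon/N$, and therefore $\mu(e)\ge\log_\kappa(N/\varepsilon)$.

Within $R\binom n2+1$ steps, MARGIN selects a pair that it has already asked $R$ times. At that moment $\gamma\ge\log_\kappa(N/\varepsilon)$, so the ML clustering has posterior at least $1-\varepsilon$. Stopping as soon as the posterior is this high gives success probability at least $1-3\varepsilon$. Further questions cannot lower the success probability.

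**Part (b).** Let $n=3K+2$. The records are $v$, $\ell$, $x_1,\dots,x_K$, $y_1,\dots,y_K$, and $K$ *bystanders*. Set

$$A=K(K+1)/2,\qquad D=\lfloor\log_\kappa (K-1)!\rfloor,\qquad J=\lceil3\log_\kappa K\rceil,\qquad T=\binom K2(D-J).$$

Then $T=\Omega(n^3\log n)$. Weights have heavy and light parts as in Section IV.

| Pair | Heavy | Light |
|---|---|---|
| $\{\ell,x_i\}$ | $K+1$ | $0$ |
| $\{x_i,x_{i'}\}$ | $-1$ | $0$ |
| $\{x_i,y_{i'}\}$, for all $i,i'$ | $1$ | $0$ |
| $\{v,\ell\}$ | $A$ | $-D$ |
| Two bystanders | $0$ | $-J$ |
| Every other pair | forbidden | $0$ |

Consider a clustering with no forbidden pair together. A cluster without $\ell$ that contains $t\ge1$ of the $x_i$ has heavy score at most $t-\binom t2$. This is at most $t$, with equality only for a cluster $\{x_i,y_{i'}\}$.

- If $\ell$ is with $v$, the total heavy score is at most $A+K$. Equality requires a perfect matching between the $x_i$ and the $y_i$.
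- Otherwise, suppose $t$ of the $x_i$ are with $\ell$. The total is at most $(K+1)t-\binom t2+(K-t)\le A+K$. Equality requires $t=K$.

So a valid clustering consists of any partition of the bystanders, together with one of the following:

- the single *closed* state, with cluster $\{\ell,x_1,\dots,x_K\}$ and light score 0;
- one of $K!$ *open* states, with cluster $\{v,\ell\}$, a perfect matching, and light score $-D$.

Choose $W$ so large that the invalid clusterings have total posterior at most $1/K$, and remain more than $D$ below the ML clustering for $T$ questions.

The open states outweigh the closed state by a factor of at least $K!\,\kappa^{-D}\ge K$. Relative to the partition of the bystanders into singletons, all their other partitions have total mass at most $(1+K^{-3})^{K^2}-1=O(1/K)$. Hence, with probability $1-O(1/K)$, the truth is open and all bystanders are distinct.

Condition on such a truth. The weight of a bystander pair starts at $-J$ and moves by $\xi$ when the pair is asked. It ever reaches 0 with probability at most $\kappa^{-J}\le K^{-3}$. So, with probability $1-O(1/K)$, all these weights stay negative.

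Assume they do, and that only bystander pairs have been asked. Then the ML clustering is closed, with all bystanders apart. Reversing any pair other than a bystander pair requires an open or invalid clustering, so such a pair has margin at least $D$.

If fewer than $T$ questions have been asked, some bystander pair has been asked fewer than $D-J$ times. Its margin is at most the absolute value of its weight, which is less than $D$. So MARGIN asks another bystander pair.

By induction, the ML clustering is still closed, and hence wrong, after $T$ questions. The success probability is $O(1/K)=O(1/n)$. ∎
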